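\documentclass[reqno]{amsart}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\title{A Converse to the Limit Formula for Observable Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\dpr}{d_{\operatorname{P}}}
\newcommand{\bdim}{\overline{\dim}_{\operatorname{B}}\,}
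\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\pd}{PartDiam}
\DeclareMathOperator{\od}{ObsDiam}
\DeclareMathOperator{\odim}{ObsDim}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Sep}{Sep}

\begin{document}

\begin{abstract}
The limit formula of Ozawa and Shioya, whose proof was completed by Yokota, computes the observable diameter of a weak limit of pyramids. We show that the formula, if it holds for all compact screens, forces weak convergence in two cases: the proposed limit has infinite observable dimension, or it is a closed connected Riemannian manifold of dimension at least two with its normalized volume. The first case includes the Gaussian pyramid and a generic mm-space, and there we obtain a necessary and sufficient condition for convergence. The proof recovers, from the observable diameters of a pyramid, all of its compact members whose upper box dimension is less than its observable dimension. Examples in every positive integer dimension show that this inequality must be strict and that the converse fails for general limits.
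\end{abstract}
\maketitle

\section{Introduction}
In Gromov's theory of concentration~\cite{gromov,shioya}, an \emph{mm-space} is a complete separable metric space $(X,d_X)$ carrying a Borel probability measure $\mu_X$ of full support. One writes $X'\prec X$ if some 1-Lipschitz map $X\to X'$ sends $\mu_X$ to $\mu_{X'}$. The set $\P_X\coloneqq\{X'\mid X'\prec X\}$ is the basic example of a \emph{pyramid}. Under weak convergence the pyramids form a compact space, and $X_n$ concentrates to $X$ exactly when $\P_{X_n}$ converges weakly to $\P_X$.

Let $Y$ be a metric space, called a \emph{screen}. The \emph{partial diameter} $\pd(\lambda;\alpha)$ of a Borel probability measure $\lambda$ on $Y$ is the infimum of $\diam A$ over the Borel sets with $\lambda(A)\geq\alpha$. For a pyramid $\P$, its \emph{measurement} and \emph{observable diameter} with screen $Y$ are
\begin{align*}
\M(\P;Y)&\coloneqq\{\,f_*\mu_X\mid X\in\P,\ f\colon X\to Y\text{ is 1-Lipschitz}\,\},\\
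\od(\P,Y;-\kappa)&\coloneqq\sup\{\,\pd(\lambda;1-\kappa)\mid\lambda\in\M(\P;Y)\,\}.
\end{align*}
In such notation we write $X$ in place of $\P_X$. Ozawa and Shioya~\cite{OS} found that the weak convergence of $\P_n$ to $\P$ implies the \emph{limit formula}
\begin{equation}\label{eq:limit}
\begin{split}
\od(\P,Y;-\kappa)&=\lim_{\varepsilon\to0+}\liminf_{n\to\infty}\od(\P_n,Y;-(\kappa+\varepsilon))\\
&=\lim_{\varepsilon\to0+}\limsup_{n\to\infty}\od(\P_n,Y;-(\kappa+\varepsilon))
\quad\text{for all }\kappa\in(0,1)
\end{split}
\end{equation}
for $Y=\R$. Yokota~\cite{yokota} discovered and repaired a gap in the proof. Limit formulas have since been studied for varying screens~\cite{KN} and for geometric data sets~\cite{yokotaGDS}, and further invariants that distinguish particular pyramids are given in~\cite{EKM}.

We ask whether \eqref{eq:limit} in turn implies convergence. For a one-point limit this is Gromov's criterion for L\'evy families. For other limits one must first decide whether observable diameters determine the space at all. The complete invariants in~\cite{gromov,shioya} are matrix distributions and measurements, which record whole probability measures, whereas a partial diameter records only the size of the smallest set of a given mass.

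Our starting point is the counterexample in~\cite{yokota}. It shows that a bounded screen does more than truncate the observable diameter: as $\kappa\to1$, the screen may run out of room for the mass. We use this shortage of room to prescribe where the mass has to go.

Throughout, $\R^N$ has the maximum norm $\|\cdot\|$, and $I^N\coloneqq[-1,1]^N$. A \emph{retract screen} is a compact set $Y\subset\R^N$, for some $N$, that admits a 1-Lipschitz retraction $\R^N\to Y$. Cubes are examples. We define the \emph{observable dimension} $\odim\P\in[0,\infty]$ as the supremum of the numbers $s>0$ for which there is $k$ with
\begin{equation*}
\od(\P,I^k;-(1-b^s))>b\quad\text{for arbitrarily small }b>0,
\end{equation*}
where $\sup\emptyset=0$. For a closed Riemannian manifold this is the usual dimension. It is infinite for the Gaussian pyramid, which is the weak limit of the spheres $S^n(\sqrt n)$, for the infinite power of any mm-space with more than one point, and for a generic mm-space or pyramid (Proposition~\ref{prop:examples}). Our main result is the following.

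\begin{theorem}\label{thm:converse}
Let $\P,\P_1,\P_2,\ldots$ be pyramids.
\begin{enumerate}
\item Suppose that $\odim\P=\infty$. Then $\P_n$ converges weakly to $\P$ if and only if \eqref{eq:limit} holds for every retract screen $Y$.
\item Suppose that $\P=\P_M$, where $M$ is a closed connected Riemannian manifold of dimension at least two with its normalized volume. If \eqref{eq:limit} holds for every retract screen $Y$ and for $Y=M$, then $\P_n$ converges weakly to $\P$.
\end{enumerate}
In both cases, no other pyramid has the same observable diameters as $\P$ for all the screens named and all $\kappa\in(0,1)$.
\end{theorem}

Nothing is assumed about the $\P_n$. The ``only if'' part of (1) is the argument of~\cite{OS}, and the content of the theorem is the opposite direction. In (2) we do not assert that the formula for $Y=M$ is necessary, and we do not know whether this screen can be omitted. Both parts rest on a comparison theorem, in which $\bdim$ is the upper box dimension.

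\begin{theorem}\label{thm:comparison}
For pyramids $\P$ and $\Q$, consider the condition
\begin{equation}\label{eq:compare}
\od(\P,Y;-\kappa)\leq\od(\Q,Y;-\kappa)\quad\text{for all }\kappa\in(0,1).
\end{equation}
\begin{enumerate}
\item If \eqref{eq:compare} holds for every compact screen $Y$, then $\Q$ contains every compact $X\in\P$ with $\bdim X<\odim\P$.
\item If \eqref{eq:compare} holds for every retract screen $Y$, then $\M(\P;Z)\subset\M(\Q;Z)$ for every retract screen $Z$ with $\bdim Z<\odim\P$.
\end{enumerate}
\end{theorem}

In infinite dimension this describes the Lipschitz order by numerical inequalities. As soon as the dimension exceeds one, it recovers the other invariant studied in~\cite{OS}. This is the \emph{separation distance} $\Sep(X;\kappa_0,\ldots,\kappa_l)$, the supremum of $\min_{i\neq j}d_X(A_i,A_j)$ over the Borel sets with $\mu_X(A_i)\geq\kappa_i$.

\begin{corollary}\label{cor:order}
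\leavevmode
\begin{enumerate}
\item If $\odim\P=\infty$, then $\P\subset\Q$ if and only if \eqref{eq:compare} holds for every retract screen.
\item Let $X$ and $X'$ be mm-spaces with $\odim X>1$. If \eqref{eq:compare} holds for $\P_X$, $\P_{X'}$ and every retract screen, then
\[
\Sep(X;\kappa_0,\ldots,\kappa_l)\leq\Sep(X';\kappa_0,\ldots,\kappa_l)
\]
for all $l\geq1$ and $\kappa_0,\ldots,\kappa_l>0$.
\end{enumerate}
\end{corollary}

The dimension bound in Theorem~\ref{thm:comparison} is optimal, even if all metric spaces are admitted as screens.

\begin{theorem}\label{thm:sharp}
For every integer $N\geq1$ there are compact mm-spaces $X$ and $X'$ of observable dimension $N$ such that
\[
\od(X,Y;-\kappa)=\od(X',Y;-\kappa)
\]
for every metric space $Y$ and every $\kappa\in[0,1)$, while $\M(X;I^N)\not\subset\M(X';I^N)$.
\end{theorem}

The constant sequence $\P_n=\P_{X'}$ then satisfies \eqref{eq:limit} with $\P=\P_X$ for every compact screen. Hence Theorem~\ref{thm:converse} does need a hypothesis on the limit.

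\section{Preliminaries}
We write $U_\varepsilon(A)$ for the open $\varepsilon$-neighborhood of $A$, $B(x,t)$ for a closed ball, $\Leb$ for the Lebesgue measure, and $\Lip f$ for the Lipschitz constant of $f$. Cubes are parallel to the axes, so that a subset of $\R^N$ of diameter at most $r$ lies in a closed cube of side $r$. The Prokhorov distance $\dpr(\lambda,\lambda')$ is the infimum of those $\varepsilon>0$ for which $\lambda(A)\leq\lambda'(U_\varepsilon(A))+\varepsilon$ for every Borel set $A$. If $\lambda$ is a probability measure on a complete separable metric space $Y$, then $(Y,\lambda)$ means the mm-space carried by the support of $\lambda$. Let $\X$ be the set of isomorphism classes of mm-spaces and $\Box$ the box distance on it.

\begin{definition}[Pyramid, weak convergence]
A \emph{pyramid} is a non-empty $\Box$-closed subset of $\X$ that is downward closed and upward directed for $\prec$. Pyramids $\P_n$ \emph{converge weakly} to $\P$ if $\Box(X,\P_n)\to0$ for each $X\in\P$ and $\liminf_n\Box(X,\P_n)>0$ for each $X\notin\P$.
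\end{definition}

\begin{proposition}[{\cite[Chapters 4--6]{shioya}}]\label{prop:known}
\leavevmode
\begin{enumerate}
\item Weak convergence makes the set $\Pi$ of pyramids a compact metrizable space. The space $(\X,\Box)$ is complete, and $X\mapsto\P_X$ maps it continuously onto a dense subset of $\Pi$.
\item $\Box((Y,\lambda),(Y,\lambda'))\leq2\dpr(\lambda,\lambda')$.
\item Each mm-space $X$ is a $\Box$-limit of spaces $(\R^N,f_*\mu_X)$, where $N$ varies and $f\colon X\to\R^N$ is bounded and 1-Lipschitz.
\end{enumerate}
\end{proposition}

For complete separable $Y$ we have $\M(\P;Y)=\{\lambda\mid(Y,\lambda)\in\P\}$. By (2), this set is closed under weak convergence of measures.

\begin{lemma}[{\cite[Lemmas 3.1, 3.8 and 3.6]{OS}}]\label{lem:OS}
Let $\lambda$ and $\lambda'$ be probability measures on a complete separable metric space.
\begin{enumerate}
\item $\pd(\lambda;\alpha)$ is left-continuous in $\alpha\in(0,1)$.
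\item If $\dpr(\lambda,\lambda')<\varepsilon$ and $\alpha+\varepsilon<1$, then $\pd(\lambda;\alpha)\leq\pd(\lambda';\alpha+\varepsilon)+2\varepsilon$.
\item If $\P_n$ converges weakly to $\P$, then $\M(\P_n;[-R,R]^N)$ converges to $\M(\P;[-R,R]^N)$ in the Hausdorff distance of $\dpr$, for all $N$ and $R>0$.
\end{enumerate}
\end{lemma}

By (1) and monotonicity, $\od(\P,Y;-\kappa)$ is right-continuous in $\kappa\in(0,1)$ for compact $Y$. The argument of~\cite{OS} now gives the following.

\begin{lemma}\label{lem:forward}
Suppose that $\P_n$ converges weakly to $\P$. For every compact screen $Y$ and $\kappa\in(0,1)$,
\[
\lim_{\varepsilon\to0+}\limsup_{n\to\infty}\od(\P_n,Y;-(\kappa+\varepsilon))\leq\od(\P,Y;-\kappa).
\]
If $Y$ is a retract screen, then \eqref{eq:limit} holds.
\end{lemma}
\begin{proof}
Let $\kappa+2\varepsilon<1$. Along a subsequence, choose $\lambda_n\in\M(\P_n;Y)$ such that $\pd(\lambda_n;1-\kappa-\varepsilon)$ tends to the upper limit and $\lambda_n$ converges weakly to some $\lambda$. Then $(Y,\lambda)\in\P$ by Proposition~\ref{prop:known}(2). By Lemma~\ref{lem:OS}(2), the upper limit is at most $\od(\P,Y;-\kappa)+2\varepsilon$.

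Let $Y\subset[-R,R]^N$ be a retract screen and $\lambda\in\M(\P;Y)$. By Lemma~\ref{lem:OS}(3), $\lambda$ is a limit of measures in $\M(\P_n;[-R,R]^N)$. Their images under the retraction belong to $\M(\P_n;Y)$ and still converge to $\lambda$. Hence
\[
\od(\P,Y;-(\kappa+2\varepsilon))\leq\liminf_{n\to\infty}\od(\P_n,Y;-(\kappa+\varepsilon))+2\varepsilon.
\]
Both assertions follow on letting $\varepsilon\to0$.
\end{proof}

We shall need to thicken a retract screen. The next lemma is a special case of Sine's result on approximate fixed points~\cite{sine}; see also Bruck~\cite{bruck}.

\begin{lemma}\label{lem:thicken}
For a retract screen $Z\subset\R^N$ and $b>0$, there is a retract screen $Z_b$ with $U_{b/2}(Z)\subset Z_b\subset\overline{U_b(Z)}$.
\end{lemma}
\begin{proof}
Let $\pi$ be the retraction onto $Z$. The set $Z_b\coloneqq\{y\mid\|y-\pi(y)\|\leq b\}$ is compact and satisfies both inclusions. It is the fixed point set of the bounded 1-Lipschitz map $T$ whose $i$-th coordinate is the median of $\pi_i(y)-b$, $y_i$ and $\pi_i(y)+b$. For $\tau\in(0,1)$, let $J_\tau(y)$ be the unique solution $u$ of $u=(1-\tau)y+\tau T(u)$. Each $J_\tau$ is 1-Lipschitz and fixes $Z_b$ pointwise. By the Arzel\`a--Ascoli theorem, $J_\tau$ converges to a 1-Lipschitz map $J$ along some sequence $\tau\to1$. Since $J=T\circ J$, this is a retraction onto $Z_b$.
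\end{proof}

\begin{remark}\label{rem:dimension}
Two estimates follow directly from the definition of observable dimension. Let $s,C>0$ and $k$ be fixed. If, for arbitrarily small $b$, some $\lambda\in\M(\P;I^k)$ gives mass at most $Cb^s$ to all closed cubes of side $b$, then $\odim\P\geq s$. If, for all small $b$, an mm-space $X$ has a subset of diameter at most $b$ and mass at least $b^s/C$, then $\odim X\leq s$.
\end{remark}

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item A closed connected Riemannian $d$-manifold with its normalized volume has observable dimension $d$.
\item Let $X$ be an mm-space with more than one point, and let $1\leq p\leq\infty$. If $\P$ contains the $l_p$-power $X^n$ for every $n$, then $\odim\P=\infty$.
\item The elements of infinite observable dimension contain a dense $G_\delta$ set, both in $\Pi$ and in $(\X,\Box)$.
\end{enumerate}
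\end{proposition}
\begin{proof}
(1) Apply Remark~\ref{rem:dimension} to a rescaled smooth embedding into a cube and to small balls.

(2) Take a non-constant 1-Lipschitz function $u\colon X\to[0,1]$. There are $c\in(0,1/2)$ and $\tau\in(0,1)$ such that every interval of length $3c$ has $u_*\mu_X$-mass at most $\tau$. The function $S\coloneqq\sum_{j=1}^nc^ju(x_j)$ is 1-Lipschitz on $X^n$, with values in $[0,1]$. If $S$ lies in a given interval of length $b\coloneqq c^{n+1}$, then each $u(x_j)$ lies in an interval of length $3c$ determined by $x_1,\ldots,x_{j-1}$. This event therefore has probability at most $\tau^n$. Taking $k$ independent copies of $S$ on $X^{kn}$, we get $\odim\P\geq k\log\tau/\log c$ for every $k$.

(3) Let $V_{k,j}$ be the set of $\P$ for which there are $b<1/j$ and $\lambda\in\M(\P;I^{k+1})$ such that the supremum of $\lambda(C)$ over the closed cubes $C$ of side $b$ is less than $b^k$. This supremum is upper semi-continuous in $\lambda$, so $V_{k,j}$ is open by Lemma~\ref{lem:OS}(3). The set $V_{k,j}$ contains the pyramid of $X\times[0,\varepsilon]^{k+1}$ for every $X$ and $\varepsilon\in(0,1)$, and these spaces $\Box$-converge to $X$ as $\varepsilon\to0$. Thus $V_{k,j}$ and its preimage in $\X$ are open and dense. Every member of $\bigcap_{k,j}V_{k,j}$ has infinite observable dimension, and Baire's theorem applies.
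\end{proof}

\section{Counterexample}
Fix $N\geq1$. Let $K\coloneqq\prod_{j\geq1}\{1,\ldots,2^{N+j}\}$ with the product of the uniform measures. Two sequences that first differ at the $j$-th place are at distance $2^{1-j}/16$. Then $K$ is a compact mm-space of diameter $1/16$. Mapping ultrametric spaces to cubes through nested partitions is a familiar device (see, e.g., \cite{KMZ}). We need a version that controls the measure.

\begin{lemma}\label{lem:cantor}
For every probability measure $\lambda$ on a closed cube $D\subset\R^N$ of side $1/16$, there is a 1-Lipschitz map $\psi\colon K\to D$ with $\psi_*\mu_K\leq3\lambda$.
\end{lemma}
\begin{proof}
Take nested Borel partitions of $D$ into dyadic cubes of side $2^{-j}/16$. To each word $w$ of length $j$ we assign a cube $D_w$ of level $j$ with $\lambda(D_w)>0$, starting from $D_\emptyset=D$. A word $w$ of length $j-1$ has $2^{N+j}$ extensions. Distribute them among the $2^N$ children $C$ of $D_w$ so that $C$ receives at most
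\[
\left\lfloor(1+2^{-j})\,2^{N+j}\,\lambda(C)/\lambda(D_w)\right\rfloor
\]
of them. This is possible because these bounds add up to at least $(1+2^{-j})2^{N+j}-2^N=2^{N+j}$. By induction, the words assigned to a cube $C$ of level $j$ have total mass at most $\prod_{i\leq j}(1+2^{-i})\lambda(C)\leq3\lambda(C)$.

Let $\psi(\omega)$ be the common point of the closures of $D_w$ over the initial words $w$ of $\omega$. Then $\psi$ is 1-Lipschitz. For continuous $u\geq0$ we have $\int u\circ\psi\,d\mu_K\leq3\sum_C\lambda(C)\sup_Cu$, where $C$ runs over level $j$. The right-hand side tends to $3\int u\,d\lambda$ as $j\to\infty$.
\end{proof}

\begin{example}\label{ex:pair}
Let $e_1,\ldots,e_N$ be the standard basis and $\varepsilon_0\coloneqq1/(4N)$. Let $J$ be the cube $I^N$ whose measure is $1-\varepsilon_0$ times the uniform probability on $\{\pm e_1,\ldots,\pm e_N\}$ plus $\varepsilon_0$ times the normalized Lebesgue measure. Let $J'$ be the same measure space with a shortcut of length $15/8$ from $e_1$ to $-e_1$, that is,
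\[
d_{J'}(x,y)\coloneqq\min\Bigl\{\|x-y\|,\ \min_{\pm}\bigl(\|x\mp e_1\|+\tfrac{15}{8}+\|y\pm e_1\|\bigr)\Bigr\}.
\]
Give $L\coloneqq J\times K$ and $L'\coloneqq J'\times K$ the maximum metrics and the product measures. Put $\eta\coloneqq1/256$, and let $H\coloneqq[0,\eta]^N$ with the normalized Lebesgue measure. Define
\[
X\coloneqq H\sqcup L,\qquad X'\coloneqq H\sqcup L',
\]
where each of the two parts has mass $1/2$, and points in different parts are at distance $2$. These are compact mm-spaces of diameter $2$, and the identity map shows that $X'\prec X$.
\end{example}

If a map on $X$ shortens one of the pairs $\pm e_i$ enough, then up to symmetry it respects the shortcut. Otherwise the screen contains an $N$-dimensional piece, by Besicovitch's distance-function argument, and this piece has enough room for the mass of $L'$. The next lemma makes this precise.

\begin{lemma}\label{lem:same}
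Let $Y$ be a metric space, $f\colon X\to Y$ a 1-Lipschitz map, and $\alpha\in(0,1]$. There is a 1-Lipschitz map $f'\colon X'\to Y$ with
\[
\pd(f'_*\mu_{X'};\alpha)\geq r\coloneqq\pd(f_*\mu_X;\alpha).
\]
\end{lemma}
\begin{proof}
Fix $\omega_0\in K$ and put $u(x)\coloneqq f(x,\omega_0)$ for $x\in J$. We distinguish three cases.

\smallskip\noindent\textbf{Case (1)} $\alpha>1/2$. Send $H$ and $L'$ to two points of $f(X)$ at distance $\diam f(X)\leq2$. The resulting partial diameter is $\diam f(X)\geq r$.

\smallskip\noindent\textbf{Case (2)} $d_Y(u(e_i),u(-e_i))\leq7/4$ for some $i$. Permutations of the coordinates of $J$ induce automorphisms of $X$, so we may assume $i=1$. Since $\diam K=1/16$, for either choice of signs we have
\[
d_Y(f(x,\omega),f(y,\omega'))\leq\bigl(\|x\mp e_1\|+\tfrac1{16}\bigr)+\tfrac74+\bigl(\|y\pm e_1\|+\tfrac1{16}\bigr).
\]
Thus $f$ is 1-Lipschitz on $X'$, and we take $f'\coloneqq f$.

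\smallskip\noindent\textbf{Case (3)} $\alpha\leq1/2$ and $d_Y(u(e_i),u(-e_i))>7/4$ for all $i$. A subcube of $H$ of mass $\alpha$ shows that
\begin{equation}\label{eq:rsmall}
r\leq\eta(2\alpha)^{1/N}\leq\eta.
\end{equation}
Define a 1-Lipschitz map $\pi\colon Y\to\R^N$ by $\pi_i(y)\coloneqq d_Y(y,u(-e_i))-1$, and let $F\coloneqq\pi\circ u$ on $J_0\coloneqq[-1/2,1/2]^N$. On $J_0$ we have $\|x\pm e_i\|=1\pm x_i$, whence
\[
x_i-\tfrac14\leq F_i(x)\leq x_i.
\]
For $v\in[-1/2,1/4]^N$, the map $x\mapsto v+x-F(x)$ sends $J_0$ into itself, so $v\in F(J_0)$ by Brouwer's theorem. The cubes $[-1/2,-1/4]^N$ and $[0,1/4]^N$ are at distance $1/4$, and $\diam\pi(f(H))\leq\eta$. Therefore one of them, say $E$, is at distance at least $\eta$ from $\pi(f(H))$.

Lift the normalized Lebesgue measure of $E$ to $J_0$ by a Borel right inverse of $F$. Some closed cube $D\subset J_0$ of side $1/16$ has lifted mass at least $16^{-N}$. The normalized restriction $\lambda$ to $D$ satisfies $F_*\lambda\leq64^N\Leb|_E$. Take $\psi$ from Lemma~\ref{lem:cantor}, and set
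\[
f'\coloneqq f\ \text{ on }H,\qquad f'(x,\omega)\coloneqq u(\psi(\omega))\ \text{ on }L'.
\]
Then $f'$ is 1-Lipschitz on $X'$, and $(\pi\circ f')_*\mu_{L'}\leq3\cdot64^N\Leb|_E$.

Let $A\subset Y$ be a Borel set with $\diam A<r$. If $A$ meets $f(H)$, then $\pi(A)$ misses $E$, so that $f'_*\mu_{X'}(A)\leq f_*\mu_X(A)<\alpha$. If $A$ misses $f(H)$, then \eqref{eq:rsmall} gives
\[
f'_*\mu_{X'}(A)\leq\tfrac32\,64^Nr^N\leq3\cdot4^{-N}\alpha<\alpha.
\]
Hence $\pd(f'_*\mu_{X'};\alpha)\geq r$.
\end{proof}

\section{Proof of Main Theorems}
The key step is to build a screen that tests whether a given measure $\nu$ is a measurement. The volumes of its fibers follow a smoothed version of $\nu$, and it has only just enough room for a measure with the prescribed partial diameter. Writing a density as a marginal of a uniform measure is a standard construction in convex geometry (see, e.g., \cite{AKM}). Here we must also fill the screen almost uniformly by a 1-Lipschitz map, and this is where the observable dimension enters.

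\begin{lemma}\label{lem:test}
Let $\P$ be a pyramid and $Z\subset\R^N$ a compact set with $\bdim Z<\odim\P$. Let $\nu=f_*\mu_X$, where $X\in\P$ and $f\colon X\to Z$ is $\theta$-Lipschitz with $\theta<1$. For every $\varepsilon>0$, there are $m\geq1$, a compact set $Y\subset\R^N\times\R^m$, $\alpha\in(0,1)$ and $r>0$ with the following properties.
\begin{enumerate}
\item $\od(\P,Y;-(1-\alpha))>r$.
\item If $\lambda$ is a probability measure on $Y$ with $\pd(\lambda;\alpha)>r$, then its marginal $\lambda_1$ on $\R^N$ satisfies $\dpr(\lambda_1,\nu)<\varepsilon$.
\item If $Z$ is a retract screen, then so is $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\bdim Z<t<s<\odim\P$. There are an integer $k$ and a sequence of numbers $b\to0$ such that, for each of them, some member of $\P$ has a 1-Lipschitz map $g$ to $I^k$ under which every set of diameter at most $b$ receives mass at most $b^s$. Since $\P$ is directed, we may assume that $f$ and $g$ are defined on the same $X\in\P$. This $X$ depends on $b$, but $\nu$ does not.

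Fix an integer $m\geq1$ with $t(1+N/m)<s$, and then $\delta>0$ so small that
\begin{equation}\label{eq:beta}
\beta\coloneqq t\Bigl(1+\frac Nm\Bigr)+\delta\Bigl(4N+\frac{2N^2}{m}+m\Bigr)<s-3\delta.
\end{equation}
From now on $b$ is a sufficiently small member of the sequence, and $C$ denotes constants independent of $b$. Put
\begin{gather*}
u\coloneqq b^\delta,\qquad\sigma\coloneqq bu^2,\qquad a\coloneqq\sigma^{1+N/m}u,\qquad r\coloneqq au\,b^{-(N-t)/m},\\
v\coloneqq r^{N+m}/a^m,\qquad\alpha\coloneqq(1+2u)^{N+m+1}v.
\end{gather*}
A calculation of the exponents gives
\[
r=b^{1+t/m+\delta(4+2N/m)}\leq b,\qquad v=b^\beta.
\]
In particular $\alpha\in(0,1)$.

\smallskip\noindent\textbf{Step 1: the screen.}
Let $\rho$ be the density of the convolution of $\nu$ with the centered Gaussian measure of covariance $\sigma^2\mathrm{Id}$, and put $h\coloneqq a\rho^{1/m}$. Writing $|\cdot|$ for the Euclidean norm, we have
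\[
h(z)=a(2\pi\sigma^2)^{-N/(2m)}\,\bigl\|\exp\bigl(-|z-\cdot|^2/(2m\sigma^2)\bigr)\bigr\|_{L^m(\nu)}.
\]
The function inside the norm is at most $1$ and is $(\sqrt N/\sigma)$-Lipschitz in $z$. Minkowski's inequality therefore gives
\begin{equation}\label{eq:h}
0<h\leq\sigma u,\qquad\Lip h\leq\sqrt N\,u\leq1.
\end{equation}
If $Z$ is a retract screen, take $Z_b$ from Lemma~\ref{lem:thicken}. Otherwise let $Z_b\coloneqq\overline{U_b(Z)}$. Define
\[
Y\coloneqq\{\,(z,w)\mid z\in Z_b,\ w\in[0,h(z)]^m\,\}.
\]
If $J$ is a 1-Lipschitz retraction onto $Z_b$, then
\[
(z,w)\longmapsto\Bigl(J(z),\ \bigl(\min\{\max\{w_i,0\},h(J(z))\}\bigr)_{i=1}^m\Bigr)
\]
is a 1-Lipschitz retraction onto $Y$. This proves (3).

\smallskip\noindent\textbf{Step 2: a random map.}
For $c\in\Gamma\coloneqq b\Z^k\cap[-2,2]^k$ and $y\in I^k$, set
\[
\varphi_c(y)\coloneqq\max\{0,1-\|y-c\|/b\},\qquad
\psi_c\coloneqq\varphi_c\Big/\Bigl(\sum_{c'\in\Gamma}\varphi_{c'}^2\Bigr)^{1/2}.
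\]
At each point at most $2^k$ of the $\varphi_c$ are non-zero, and one of them is at least $1/2$. Hence
\begin{equation}\label{eq:psi}
\sum_c\psi_c^2=1,\qquad\sum_c\psi_c\leq C,\qquad\sum_c|\psi_c(y)-\psi_c(y')|\leq C\|y-y'\|/b.
\end{equation}
Let $\gamma_c$, $c\in\Gamma$, be independent standard Gaussian vectors in $\R^N\times\R^m$, and put
\[
G(x)=(G'(x),G''(x))\coloneqq\sum_c\psi_c(g(x))\,\gamma_c.
\]
For each fixed $x\in X$, this is a standard Gaussian vector. With $\Phi$ the standard normal distribution function, define $F=(F',F'')\colon X\to\R^N\times\R^m$ by
\[
F'(x)\coloneqq f(x)+\sigma G'(x),\qquad F''_i(x)\coloneqq h(F'(x))\,\Phi(G''_i(x)).
\]

Since $\#\Gamma\leq Cb^{-k}$, the event $\max_c\|\gamma_c\|\leq1/u$ has probability tending to $1$. On this event \eqref{eq:psi} gives $\|G\|\leq C/u$ and $\Lip G\leq C/(bu)$. Together with \eqref{eq:h}, this yields
\begin{gather*}
\|F'-f\|\leq Cbu<b/2,\qquad\Lip F'\leq\theta+Cu\leq1,\\
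\Lip F''\leq\Lip h\cdot\Lip F'+\sup h\cdot\Lip G\leq Cu\leq1.
\end{gather*}
Thus, with probability tending to $1$, $F$ is a 1-Lipschitz map from $X$ to $Y$.

\smallskip\noindent\textbf{Step 3: the map fills the screen evenly.}
Choose $x$ with law $\mu_X$, independently of the $\gamma_c$. Then $x$, $G'(x)$ and $G''(x)$ are independent. So $F'(x)$ has density $\rho$, and given $F'(x)=z$, the vector $F''(x)$ is uniform on $[0,h(z)]^m$. The joint density takes only the values $0$ and $\rho/h^m=a^{-m}$. Consequently, if $A\subset\R^{N+m}$ is a closed cube of side $(1+2u)r$, the random variable $S\coloneqq F_*\mu_X(A)$ satisfies
\[
\E S\leq q\coloneqq(1+2u)^{N+m}v.
\]

Let $T$ run over the half-open cells of the grid $b\Z^k$ that meet $I^k$, and write
\[
S=\sum_TS_T,\qquad S_T\coloneqq\mu_X\bigl(g^{-1}(T)\cap F^{-1}(A)\bigr)\in[0,b^s].
\]
The variable $S_T$ depends only on those $\gamma_c$ for which $c$ is a vertex of $T$. Sort the cells into $2^k$ classes by the parities of their coordinates. Distinct cells in one class have no common vertex, so their variables $S_T$ are independent. By convexity,
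\[
\E\exp(uS_T/b^s)\leq1+(e^u-1)\E S_T/b^s\leq\exp\bigl((u+u^2)\E S_T/b^s\bigr).
\]
As in~\cite{janson}, we use independence within the classes and H\"older's inequality across them, and obtain
\[
\E\exp\Bigl(\frac{uS}{2^kb^s}\Bigr)\leq\exp\Bigl(\frac{(u+u^2)q}{2^kb^s}\Bigr).
\]
Since $\alpha=(1+2u)q$ and $q\geq b^\beta$, Markov's inequality and \eqref{eq:beta} give
\begin{equation}\label{eq:tail}
\Pr(S\geq\alpha)\leq\exp\Bigl(-\frac{u^2q}{2^kb^s}\Bigr)\leq\exp(-2^{-k}b^{-\delta}).
\end{equation}

Apply \eqref{eq:tail} to the cubes $A$ that meet $Y$ and have their lowest corner in $ur\Z^{N+m}$. Their number is bounded by a fixed power of $1/b$. Hence there is a realization of $F$ that is 1-Lipschitz, takes values in $Y$, and gives mass less than $\alpha$ to all these cubes. Every non-empty subset of $Y$ of diameter at most $(1+u)r$ lies in one of them. Therefore $\pd(F_*\mu_X;\alpha)\geq(1+u)r$, which proves (1).

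\smallskip\noindent\textbf{Step 4: the marginal is forced.}
Let $\lambda$ be as in (2), so that every cube of side $r$ has $\lambda$-mass less than $\alpha$. Put $D\coloneqq\overline{U_{2b}(Z)}$. Since $\bdim Z<t$, we have $\Leb(D)\leq b^{N-t}$, that is,
\begin{equation}\label{eq:D}
(r/a)\,\Leb(D)^{1/m}\leq u.
\end{equation}
Now let $T$ be a half-open cell of the grid $r\Z^N$ that meets $Z_b$. Then $T\subset D$. For any $z\in T$ we have $\sup_Th\leq h(z)+r$, so $Y\cap(T\times\R^m)$ is covered by at most $(h(z)/r+2)^m$ cubes of side $r$. Averaging over $z\in T$, we get
\[
\lambda_1(T)\leq\frac{\alpha}{r^{N+m}}\int_T(h+2r)^m\,d\Leb=\int_T\tilde\rho\,d\Leb,
\qquad\tilde\rho\coloneqq\frac\alpha v\Bigl(\rho^{1/m}+\frac{2r}a\,\chi_D\Bigr)^m.
\]
The bound $\lambda_1(T)\leq\int_T\tilde\rho\,d\Leb$ is trivial for the other cells. We have $\tilde\rho\geq\rho$, and by Minkowski's inequality and \eqref{eq:D},
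\[
\int\tilde\rho\,d\Leb\leq\frac\alpha v(1+2u)^m\leq1+Cu.
\]
Summing over the cells that meet a Borel set $A\subset\R^N$, we find that
\[
\lambda_1(A)\leq\int_{U_{2r}(A)}\tilde\rho\,d\Leb\leq\int_{U_{2r}(A)}\rho\,d\Leb+Cu.
\]
Hence $\dpr(\lambda_1,\rho\Leb)\leq2r+Cu$, uniformly in $\lambda$. As $\rho\Leb$ converges weakly to $\nu$ when $b\to0$, property (2) holds for small $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $Z\subset\R^N$ be a compact set with $\bdim Z<\odim\P$, assumed to be a retract screen in case (2). Take $\nu\in\M(\P;Z)$ and $\theta\in(0,1)$, and let $\nu_\theta$ be the image of $\nu$ under $z\mapsto\theta z$. Apply Lemma~\ref{lem:test} to $\theta Z$, $\nu_\theta$ and any $\varepsilon>0$. By \eqref{eq:compare} and property (1), some $\lambda\in\M(\Q;Y)$ has $\pd(\lambda;\alpha)>r$. Its marginal belongs to $\M(\Q;\R^N)$ and lies within $\varepsilon$ of $\nu_\theta$. Since $\M(\Q;\R^N)$ is closed, it contains $\nu_\theta$ for every $\theta$, and hence $\nu$. Thus $\M(\P;Z)\subset\M(\Q;Z)$, which proves (2).

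For (1), let $f\colon X\to\R^N$ be 1-Lipschitz. Then $Z\coloneqq f(X)$ is compact and $\bdim Z\leq\bdim X$, so $(\R^N,f_*\mu_X)\in\Q$ by the above. Proposition~\ref{prop:known}(3) gives $X\in\Q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
(1) Inclusion clearly implies \eqref{eq:compare}. For the other direction, apply Theorem~\ref{thm:comparison}(2) to all cubes $[-R,R]^N$ and use Proposition~\ref{prop:known}(3).

(2) Let $A_0,\ldots,A_l\subset X$ satisfy $\mu_X(A_i)\geq\kappa_i$ and have mutual distances at least $2t>0$. Let $v_i\in\R^{l+1}$ have $i$-th coordinate $1$ and all other coordinates $-1$. The set $Z\coloneqq\{sv_i\mid0\leq s\leq t,\ 0\leq i\leq l\}$ is a star of box dimension one, with $\|sv_i-s'v_j\|=s+s'$ for $i\neq j$. It is a retract screen: send $y$ to $sv_i$, where $y_i$ is a largest coordinate and $s=\min\{t,(y_i-\max_{j\neq i}y_j)/2\}$.

Define $f(x)\coloneqq(t-d_X(x,A_i))v_i$ on $U_t(A_i)$, and $f\coloneqq0$ outside these sets. Then $f\colon X\to Z$ is 1-Lipschitz, and $f_*\mu_X(\{tv_i\})\geq\kappa_i$. By Theorem~\ref{thm:comparison}(2), some 1-Lipschitz map $X'\to Z$ has the same distribution. The preimages of the points $tv_i$ show that $\Sep(X';\kappa_0,\ldots,\kappa_l)\geq2t$.
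\end{proof}

A manifold lies exactly at the critical dimension in Theorem~\ref{thm:comparison}. The missing information is supplied by the fact that all its small balls of a given radius have nearly the same mass.

\begin{lemma}\label{lem:manifold}
Let $M$ be a closed connected Riemannian manifold of dimension $d\geq1$ with normalized volume $\mu$, and let $\Q$ be a pyramid.
\begin{enumerate}
\item If $\od(M,M;-\kappa)\leq\od(\Q,M;-\kappa)$ for all $\kappa\in(0,1)$, then $M\in\Q$.
\item If $M\in\Q$ and $\M(\Q;[0,1])\subset\M(M;[0,1])$, then $\Q=\P_M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c$ be the volume of the Euclidean unit $d$-ball divided by the volume of $M$. As $t\to0$, we have $\mu(B(y,t))=(c+o(1))t^d$ uniformly in $y\in M$.

(1) By the Euclidean isodiametric inequality in normal coordinates, all Borel sets of diameter at most $2t(1+t)$ have mass at most $(c+o(1))t^d$. So there are numbers $\alpha_t=(c+o(1))t^d$ with $\pd(\mu;\alpha_t)>2t$. By assumption, some $\lambda_t\in\M(\Q;M)$ gives mass less than $\alpha_t$ to every ball of radius $t$. For a Borel set $A\subset M$, Fubini's theorem gives
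\[
\int_A\mu(B(y,t))\,d\lambda_t(y)=\int_M\lambda_t(A\cap B(x,t))\,d\mu(x)\leq\alpha_t\,\mu(U_{2t}(A)).
\]
Thus $\lambda_t(A)\leq\mu(U_{2t}(A))+o(1)$ uniformly in $A$. It follows that $\lambda_t\to\mu$, and $M\in\Q$.

(2) Since $\Q$ is directed, it suffices to show that if $X\in\Q$ and $\pi\colon X\to M$ is 1-Lipschitz and measure preserving, then $\pi$ is an isometry. For $x\in X$, the function $\min\{1,d_X(x,\cdot)\}$ has the same distribution as some 1-Lipschitz function on $M$. The latter vanishes somewhere, because $0$ belongs to the support of this distribution. Hence
\[
\mu_X(B(x,t))\geq\inf_{y\in M}\mu(B(y,t))\quad\text{for }0<t<1.
\]
This uniform bound makes $X$ totally bounded. So $X$ is compact and $\pi$ is onto. Moreover, $B(x,t)$ is contained in $\pi^{-1}(B(\pi(x),t))$, and the difference of these sets has mass $o(t^d)$, uniformly in $x$.

Fix $\theta\in(0,1)$. If $d_M(\pi(x),\pi(x'))\leq2\theta t$, then $B(\pi(x),t)\cap B(\pi(x'),t)$ contains a ball of radius $(1-\theta)t$. For small $t$, the balls $B(x,t)$ and $B(x',t)$ must therefore meet, so $d_X(x,x')\leq2t$. For arbitrary $x,x'\in X$, divide a minimal geodesic from $\pi(x)$ to $\pi(x')$ into pieces of length at most $2\theta t$ and lift the division points to $X$. This gives
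\[
d_X(x,x')\leq d_M(\pi(x),\pi(x'))/\theta+2t.
\]
Let $t\to0$ and then $\theta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The ``only if'' part of (1) is Lemma~\ref{lem:forward}. Assume \eqref{eq:limit} for the screens named in (1) or in (2). By the compactness of $\Pi$, it suffices to show that every weak limit $\Q$ of a subsequence equals $\P$.

The formula \eqref{eq:limit} passes to subsequences. Comparing it with Lemma~\ref{lem:forward} for $\Q$, we find that $\P$ and $\Q$ have the same observable diameters for all retract screens. These include the cubes $I^k$, so $\odim\Q=\odim\P$.

In case (1), Corollary~\ref{cor:order}(1) gives $\P\subset\Q$ and $\Q\subset\P$.

In case (2), the formula for $Y=M$ and the first assertion of Lemma~\ref{lem:forward} give $\od(M,M;-\kappa)\leq\od(\Q,M;-\kappa)$. Thus $M\in\Q$ by Lemma~\ref{lem:manifold}(1). Since $\odim\Q=\dim M>1$, Theorem~\ref{thm:comparison}(2), with the two pyramids interchanged, gives $\M(\Q;[0,1])\subset\M(M;[0,1])$. Then $\Q=\P_M$ by Lemma~\ref{lem:manifold}(2).

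The last assertion follows by taking a constant sequence and using right-continuity in $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $X$ and $X'$ from Example~\ref{ex:pair}. Their observable diameters agree by Lemma~\ref{lem:same} and the relation $X'\prec X$.

By Remark~\ref{rem:dimension}, the small subcubes of $H$ show that both observable dimensions are at most $N$. For the opposite bound, map $H$ to $I^N$ by inclusion, and map $L'$ through $K$ by applying Lemma~\ref{lem:cantor} to the normalized Lebesgue measure on $[0,1/16]^N$. This is a 1-Lipschitz map on $X'$, and on $X$, whose distribution has bounded density. Hence both dimensions equal $N$.

Define $f\colon X\to I^N$ by $f\coloneqq0$ on $H$ and $f(x,\omega)\coloneqq x$ on $L$. It is 1-Lipschitz. Its distribution has an atom of mass $1/2$ at $0$, and an atom of mass $m_0\coloneqq(1-\varepsilon_0)/(4N)$ at each $\pm e_i$. Suppose that a 1-Lipschitz map $f'\colon X'\to I^N$ has the same distribution.

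The $2N+1$ pieces $H$ and $\{\pm e_i\}\times K$ of $X'$ miss only the mass $\varepsilon_0/2<m_0$. So each atom is a value of $f'$ on some piece. The pieces have diameter less than $1$, and the atoms have mutual distances at least $1$. Therefore atoms and pieces correspond bijectively. The atom $0$ corresponds to $H$, since $m_0+\varepsilon_0/2<1/2$. The $N$ pairs of opposite atoms now require $N$ disjoint pairs of pieces of $L'$ at distance $2$. Because of the shortcut, there are at most $N-1$ such pairs. This contradiction shows that $f_*\mu_X\notin\M(X';I^N)$.
\end{proof}

\end{document}
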